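\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\qm}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title[The Exponent $k^2$ in Containment Problems]{The Exponent $k^2$ in Containment Problems for Projections of Spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under a standard constraint qualification, Kellner's bilinear formulation decides containment of projected spectrahedra given by $k\times k$ pencils in time $2^{O(k^2)}$ times a polynomial in the input length. Assuming the Exponential Time Hypothesis, we show that the exponent cannot be lowered to $o(k^2)$. Under the same hypothesis, an exponent $k^{2-\eta}$ with $\eta>0$ is impossible for containment in a planar parabolic region, and for deciding containment of centrally symmetric sets up to a factor $1+1/k$. For strictly feasible and explicitly bounded descriptions, the latter problem has exponent $O(k\log k)$ once the outer set is not projected.

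Unconditionally, we show that the sum of squares hierarchies for containment can need $k^{2-o(1)}$ steps. We also give, for $k$ divisible by four, explicit spectrahedra of size $k$ with at least $2^{k^2/16}$ vertices. This answers a question of Fawzi and Safey El Din.
\end{abstract}

\maketitle

\section{Introduction}

Deciding whether one convex set lies inside another is hard for most ways of presenting the sets. For spectrahedra, co-NP-hardness goes back to the work of Ben-Tal and Nemirovski on the matrix cube problem~\cite{BN}. Kellner, Theobald, and Trabandt extended the classification to all pairs of polytopes and spectrahedra~\cite{KTT1} and introduced a hierarchy of semidefinite relaxations~\cite{KTT2}.

Kellner~\cite{Kel} then passed to projections of these sets. He showed that co-NP-hardness persists, and he expressed containment as nonnegativity of a bilinear function. For an outer set that is not projected he also obtained a Positivstellensatz and a convergent hierarchy. Certificates for projected outer sets were later found by Klep and Nie~\cite{KN}.

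Co-NP-hardness does not tell these problems apart, although the algorithms for them differ considerably. Let $k$ be the size of the matrices in the input. For polytopes one can run through at most $2^k$ vertices. For spectrahedra one solves polynomial systems in about $k^2$ unknowns, as Porkolab and Khachiyan did for semidefinite feasibility~\cite{PK}, and $k^2$ appears in the exponent. The reductions in \cite{BN,KTT1,Kel} spend at least one matrix row on each Boolean variable, so they account only for an exponent linear in $k$. We know of no stronger lower bound in the literature.

The same gap occurs in the geometry. Fawzi and Safey El Din proved that a convex body with a semidefinite lift of size $k$ has at most $2^{k^2}$ vertices, and they asked whether $2^{\Omega(k^2)}$ is attained \cite[Theorem 4 and Section 5]{FS}. The elliptope, for comparison, has $2^{k-1}$ vertices~\cite{LP}. See~\cite{Bha} for recent work on vertex bounds.

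We show that the quadratic exponent is the true one. Below, ETH is the Exponential Time Hypothesis, and polynomial factors in running times are omitted.

\begin{enumerate}
\item For $k$ divisible by four there is an explicit spectrahedron of size $k$ with at least $2^{k^2/16}$ vertices (Theorem~\ref{thm:vertices}).
\item Under Kellner's constraint qualification, his bilinear formulation decides containment in time $2^{O(k^2)}$. Under ETH this is optimal, even if the outer set is an ellipsoid (Theorem~\ref{thm:exact}).
\item Under ETH, time $2^{k^{2-\eta}}$ does not suffice for any $\eta>0$, even if both sets are planar and the outer one is given by a $2\times2$ pencil (Theorem~\ref{thm:plane}).
\item The cases separate at moderate accuracy. Take strictly feasible, explicitly bounded descriptions and a centrally symmetric inner set. Containment up to a factor $1+1/k$ can be decided in time $k^{O(k)}$ if the outer set is not projected, or if one of the sets is a projected polytope. Under ETH, time $2^{k^{2-\eta}}$ does not suffice in general (Theorem~\ref{thm:gap}).
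\item Without any hypothesis, Kellner's hierarchies and the hierarchy attached to his bilinear formulation can need $k^{2-o(1)}$ steps, even when containment holds with a margin of $1+1/k$ (Theorem~\ref{thm:sos}).
\end{enumerate}

All constructions use the inequality $Y\succeq X^TX$. If the traces of the two sides nearly agree, then so do all their entries. One scalar condition thus enforces a whole matrix product, and it remains to place many independent scalar products inside it. We borrow two classical devices for this. The first is the choice of quadratic weights in Strassen's bound on the border subrank of matrix multiplication~\cite{Str}; see also~\cite{KMZ}. The second is the construction of Ruzsa and Szemer\'edi~\cite{RS}, based on Behrend's sets~\cite{Beh}.

Section~\ref{sec:prelim} fixes notation and prepares the reductions. Section~\ref{sec:vertices} treats vertices. Sections~\ref{sec:exact} and~\ref{sec:plane} concern exact containment, and Section~\ref{sec:gap} concerns approximate containment and sums of squares.

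\section{Preliminaries}\label{sec:prelim}

We follow the notation of~\cite{Kel}. Thus $\sym^k$ is the space of real symmetric $k\times k$ matrices, and $[n]=\{1,\dots,n\}$. A \emph{linear pencil} of size $k$ is an affine map $A(x,y)$ into $\sym^k$. It defines
\[
 S_A=\{(x,y)\mid A(x,y)\succeq0\},\qquad
 \pi(S_A)=\{x\mid \exists y:\ A(x,y)\succeq0\}.
\]
Diagonal pencils describe polyhedra. We allow the variables to range over rational affine subspaces, on which coordinates are understood to be chosen. For vectors, $a\circ b$ is the entrywise product, $\|a\|$ is the Euclidean norm, and $\one$ is the all-ones vector.

In the \emph{$\pi\sym$-in-$\pi\sym$ containment problem} we are given rational pencils $A(x,y)$ and $B(x,y')=B(x,0)+\sum_jy'_jB'_j$, and we ask whether $\pi(S_A)\subseteq\pi(S_B)$. If there are no variables $y'$, this is the \emph{$\pi\sym$-in-$\sym$ problem}. The larger of the two sizes is always called $k$. Running times refer to the Turing machine, and $O^*(f(k))$ means $f(k)$ times a polynomial in the bit length of the input.

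Kellner's constraint qualification is
\begin{equation}\label{eq:cq}
 \textstyle\sum_jy'_jB'_j\succeq0\ \Longrightarrow\ \sum_jy'_jB'_j=0 .
\end{equation}
It holds if $S_B$ is nonempty and bounded, and it is void in the $\pi\sym$-in-$\sym$ problem.

\begin{prop}[{\cite[Theorem 4.1(2)]{Kel}}]\label{prop:bilinear}
Assume \eqref{eq:cq}. Then $\pi(S_A)\subseteq\pi(S_B)$ if and only if $\langle B(x,0),Z\rangle\ge0$ for all $x\in\pi(S_A)$ and all $Z\succeq0$ orthogonal to every $B'_j$.
\end{prop}

\subsection{Small Pencils}

For $X\in\R^{p\times q}$ and $Y\in\sym^q$ put
\[
 \Gamma(X,Y)=\begin{bmatrix}I_p&X\\X^T&Y\end{bmatrix}.
\]
By the Schur complement, $\Gamma(X,Y)\succeq0$ if and only if $Y\succeq X^TX$. We need two consequences.

First, let $x\mapsto X(x)$ be linear and injective, and let $\rho>0$. The ellipsoid $\{x\mid\|X(x)\|_F^2\le\rho\}$ equals $\pi(S_B)$ for
\begin{equation}\label{eq:ellipsoid}
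 B(x,Y')=\Gamma(X(x),Y')\oplus(\rho-\tr Y').
\end{equation}
This pencil has size $p+q+1$ and satisfies \eqref{eq:cq}. The lift is well known; for the optimal size see Li and Shu~\cite{LS}.

Second, arrange the entries of $v\in\R^n$ in a square matrix $V$ of order $\lceil\sqrt n\,\rceil$, padded with zeros. The pencil $\Delta(v)=\Gamma(V,I)$ has size $2\lceil\sqrt n\,\rceil$ and expresses that $V$ has spectral norm at most one. Hence
\begin{equation}\label{eq:box}
 \|v\|\le1\ \Longrightarrow\ \Delta(v)\succeq0\ \Longrightarrow\ \|v\|_\infty\le1 .
\end{equation}

\subsection{Satisfiability and Sign Vectors}

A \emph{formula} is a conjunction of clauses with three literals each. It is \emph{$\gamma$-unsatisfiable} if every assignment violates at least a fraction $\gamma$ of the clauses. By the sparsification lemma~\cite{IPZ}, ETH implies that satisfiability of formulas with $c$ clauses cannot be decided in time $2^{o(c)}$.

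\begin{lemma}\label{lem:sat}
Given a formula with $c$ clauses and an integer $n\ge6c$, one can compute in time polynomial in $n$ a rational subspace $W\subseteq\R^n$ with the following properties.
\begin{enumerate}
\item If the formula is satisfiable, then $W$ contains a vector in $\{\pm1\}^n$.
\item If every assignment violates at least $m$ clauses, then every $x\in W$ has at least $m$ coordinates with $|x_e^2-1|>1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a real unknown $\xi_i$ for each Boolean variable, a further unknown $\xi_0$, and two unknowns $\zeta,\zeta'$ for each clause. Read a literal as $\xi_i$ or $-\xi_i$. A clause with literals $\ell_1,\ell_2,\ell_3$ contributes the block of six coordinates
\begin{equation}\label{eq:block}
 (\ell_1,\ \ell_2,\ \ell_3,\ -\xi_0,\ -\zeta,\ -\zeta').
\end{equation}
Let $W$ consist of the vectors of this form in which every block sums to zero. The remaining $n-6c$ coordinates are free.

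(1): Put $\xi_0=1$ and encode true and false by $1$ and $-1$. For a satisfied clause, $\ell_1+\ell_2+\ell_3-1\in\{-2,0,2\}$ is a sum of two signs.

(2): Given $x\in W$, replace every unknown by its sign, with $\sign0=1$. This turns the blocks of $x$ into blocks of signs $s_e$ with $|x_e-s_e|=\big||x_e|-1\big|$. Declare variable $i$ true if $\sign\xi_i=\sign\xi_0$. In a violated clause the first four signs agree, so the six signs have a sum of absolute value at least $2$. The block of $x$ sums to zero. Hence it has a coordinate with $\big||x_e|-1\big|\ge1/3$, and then $|x_e^2-1|\ge5/9$.
\end{proof}

\section{Spectrahedra with Many Vertices}\label{sec:vertices}

A \emph{vertex} of a convex body is a point whose normal cone has full dimension.

\begin{thm}\label{thm:vertices}
For every $N\ge1$ there is an explicit rational pencil of size $k=4N$ whose spectrahedron is bounded, has nonempty interior, and has at least $2^{N^2}=2^{k^2/16}$ vertices.
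\end{thm}

Every vertex contributes a hyperplane to the algebraic boundary of the polar body, taken about an interior point \cite[proof of Theorem 4]{FS}. That boundary therefore has degree at least $2^{k^2/16}$. An explicit example of degree $2^{\Omega(k^2)}$ was also asked for in \cite[Section 5]{FS}.

The construction is a version of Strassen's degeneration. Let $\theta=1/(10N)$. For $x\in\R^{N\times N}$ define matrices $P(x)$ and $Q(x)$, with rows indexed by $2,\dots,2N$ and columns by $[N]$, by
\[
 P(x)_{i+j,\,i}=Q(x)_{i+j,\,j}=\theta^{(i-j)^2}x_{ij}\qquad(i,j\in[N]).
\]
All other entries are zero. Put $X(x)=[\,P(x)\ \ Q(x)\,]$ and $w_{ij}=\theta^{2(i-j)^2}$, so that
\begin{equation}\label{eq:frob}
 \|X(x)\|_F^2=2\sum_{i,j}w_{ij}x_{ij}^2 .
\end{equation}

\begin{lemma}\label{lem:strassen}
We have $(P(x)^TQ(x))_{ij}=w_{ij}\big(x_{ij}^2+G_{ij}(x,x)\big)$, where the $G_{ij}$ are bilinear forms with $|G_{ij}(x,v)|\le3\theta^2\|x\|_\infty\|v\|_\infty$.
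\end{lemma}

\begin{proof}
Row $i+j+h$ contributes only if $i+h,\,j+h\in[N]$. Its contribution is
\[
 \theta^{(i-j-h)^2}x_{i,j+h}\cdot\theta^{(i-j+h)^2}x_{i+h,j}
 =w_{ij}\,\theta^{2h^2}x_{i,j+h}\,x_{i+h,j}.
\]
The term $h=0$ is $w_{ij}x_{ij}^2$. Put $G_{ij}(x,v)=\sum_{h\ne0}\theta^{2h^2}x_{i,j+h}v_{i+h,j}$ and use $\sum_{h\neq0}\theta^{2h^2}\le3\theta^2$.
\end{proof}

\begin{example}
For $N=2$,
\[
 P=\begin{bmatrix}x_{11}&0\\ \theta x_{12}&\theta x_{21}\\0&x_{22}\end{bmatrix},\qquad
 Q=\begin{bmatrix}x_{11}&0\\ \theta x_{21}&\theta x_{12}\\0&x_{22}\end{bmatrix}.
\]
The off-diagonal entries of $P^TQ$ are $\theta^2x_{12}^2$ and $\theta^2x_{21}^2$. The diagonal entries are $x_{11}^2$ and $x_{22}^2$, each perturbed by $\theta^2x_{12}x_{21}$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:vertices}]
Let $Y$ range over the matrices in $\sym^{2N}$ whose upper right $N\times N$ block is $(w_{ij})$. Consider the pencil of size $4N$
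\[
 A(x,Y)=\Gamma(X(x),Y)\oplus(5N-\tr Y).
\]
On $S_A$ we have $Y\succeq0$ and $\|X(x)\|_F^2\le\tr Y\le5N$, so $S_A$ is bounded. The row sums of $(w_{ij})$ are at most $1+3\theta^2\le1.03$. Hence $A$ is positive definite when $x=0$ and both diagonal blocks of $Y$ are $2I$.

Fix $s\in\{\pm1\}^{N\times N}$. On the box $\|x-s\|_\infty\le1/4$ we have $|G_{ij}(x,x)|\le1/20$. Thus $x\mapsto\big(s_{ij}\sqrt{1-G_{ij}(x,x)}\big)_{ij}$ maps the box continuously into itself, and it has a fixed point $x^*$. Put $X_*=X(x^*)$ and $Y_*=X_*^TX_*$. By Lemma~\ref{lem:strassen}, $Y_*$ has the prescribed block. By \eqref{eq:frob}, $\tr Y_*\le2\cdot1.03N\cdot(5/4)^2<5N$. Hence $(x^*,Y_*)\in S_A$, and different $s$ give different points.

We show that $(x^*,Y_*)$ is a vertex. For $Z\succeq0$ and $X=X(x)$, the function
\[
 \big\langle Z,\ (Y-X^TX)+(X-X_*)^T(X-X_*)\big\rangle
 =\big\langle Z,\ Y-X_*^TX-X^TX_*+Y_*\big\rangle
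\]
is affine in $(x,Y)$, nonnegative on $S_A$, and zero at $(x^*,Y_*)$. It suffices to prove that the linear parts of these functions have no common nonzero zero.

Let $(v,V)$ be a direction on which they all vanish. Then $V=X_*^TX(v)+X(v)^TX_*$. The upper right block of $V$ is zero, because that block of $Y$ is fixed. Differentiating the identity of Lemma~\ref{lem:strassen} gives
\[
 2x^*_{ij}v_{ij}+G_{ij}(x^*,v)+G_{ij}(v,x^*)=0\qquad(i,j\in[N]).
\]
At an entry of $v$ of largest modulus this yields $\frac32\|v\|_\infty\le\frac{15}2\theta^2\|v\|_\infty$. So $v=0$, and then $V=0$.
\end{proof}

\section{The Complexity of the $\pi\sym$-in-$\pi\sym$ Containment Problem}\label{sec:exact}

The next theorem sharpens the co-NP-hardness in \cite[Theorem 2.6(1)]{Kel}. Under ETH, handing the bilinear formulation to a general polynomial solver is optimal up to the constant in the exponent.

\begin{thm}\label{thm:exact}
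Consider the $\pi\sym$-in-$\pi\sym$ problem under condition \eqref{eq:cq}.
\begin{enumerate}
\item It can be decided in time $O^*(2^{O(k^2)})$.
\item Under ETH it cannot be decided in time $O^*(2^{o(k^2)})$. This holds even if $S_A$ is bounded, $\pi(S_A)$ is centrally symmetric, and $\pi(S_B)$ is an ellipsoid given as in \eqref{eq:ellipsoid}.
\end{enumerate}
\end{thm}

As in \cite[Theorem 3.4]{KTT1}, the reduction lets the vertices of a cube protrude slightly from the outer set. The $2n$ inequalities of an $n$-cube are too many for our purpose, and a pencil of size $O(\sqrt n)$ takes their place.

\begin{proof}
(1): Pad both pencils with identity blocks to size $k$. The pairs $(A(x,y),B(x,0))$ form an affine subspace $\mathcal U\subseteq\sym^k\times\sym^k$, whose equations can be computed in polynomial time. By Proposition~\ref{prop:bilinear}, containment fails if and only if there are $U,V\in\R^{k\times k}$ and $H\in\sym^k$ with
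\[
 (UU^T,H)\in\mathcal U,\qquad \langle B'_j,VV^T\rangle=0\ \ \forall j,\qquad \langle H,VV^T\rangle=-1 .
\]
Summing the squares of these equations gives one polynomial of degree at most six in at most $3k^2$ unknowns. Whether a rational polynomial of bounded degree in $m$ unknowns has a real zero can be decided in time $O^*(2^{O(m)})$ \cite[Theorem 1.1]{Ren}.

(2): Given a formula with $c$ clauses, let $N=\lceil\sqrt{6c}\,\rceil$ and take $W\subseteq\R^{N\times N}$ from Lemma~\ref{lem:sat}. With the notation of Section~\ref{sec:vertices}, put
\[
 T=2\sum_{i,j}w_{ij},\qquad\delta=\frac{\theta^{2N^2}}{10},\qquad D(Y)_{ij}=\frac{Y_{i,N+j}}{w_{ij}}-1 .
\]
For $x\in W$ and $Y\in\sym^{2N}$ let
\[
 A(x,Y)=\Gamma(X(x),Y)\oplus(T-\tr Y)\oplus\Delta(10D(Y)).
\]
The outer set is $\{x\in W\mid\|X(x)\|_F^2\le T-\delta\}$. We have $k=6N$, and the data have polynomial bit length. The set $S_A$ is bounded and invariant under $x\mapsto-x$.

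Suppose the formula is satisfiable. Take a sign vector $x\in W$ and $Y=X(x)^TX(x)$. Then $\tr Y=T$, and Lemma~\ref{lem:strassen} gives $\|10D(Y)\|_F\le30N\theta^2\le1$. By \eqref{eq:box}, $x\in\pi(S_A)$. But $x$ is not in the outer set.

Conversely, let $(x,Y)\in S_A$ with $\|X(x)\|_F^2>T-\delta$. The matrix $Y-X(x)^TX(x)$ is positive semidefinite with trace less than $\delta$, so all its entries have modulus less than $\delta$. Since $|D(Y)_{ij}|\le1/10$ and $\delta/w_{ij}\le1/10$, we obtain
\[
 |x_{ij}^2+G_{ij}(x,x)-1|\le1/5\qquad(i,j\in[N]).
\]
At an entry of largest modulus this gives $(1-3\theta^2)\|x\|_\infty^2\le6/5$, so $\|x\|_\infty^2\le2$. Hence $|x_{ij}^2-1|\le1/5+6\theta^2<1/2$ for all $i,j$. By Lemma~\ref{lem:sat} the formula is satisfiable.

Since $k^2=O(c)$, an algorithm running in time $O^*(2^{o(k^2)})$ would contradict ETH.
\end{proof}

\section{The Complexity of the $\pi\sym$-in-$\sym$ Containment Problem}\label{sec:plane}

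Pardalos and Vavasis showed that a single concave direction makes quadratic programming over a polytope NP-hard~\cite{PV}. Over a spectrahedron, one such direction already carries almost all of the difficulty found in Theorem~\ref{thm:exact}.

\begin{thm}\label{thm:plane}
Assume ETH and let $\eta>0$. The $\pi\sym$-in-$\sym$ problem cannot be decided in time $O^*(2^{k^{2-\eta}})$. This holds even if $S_A$ is bounded, $\pi(S_A)\subseteq\R^2$, and $S_B$ is a parabolic region given by a $2\times2$ pencil.
\end{thm}

The proof cannot tolerate the perturbations $G_{ij}$. The construction of Ruzsa and Szemer\'edi removes them at the cost of a factor $n^{o(1)}$ in the size.

\begin{lemma}\label{lem:behrend}
Given $n$, one can compute in time polynomial in $n$ an integer $N=n^{1/2+o(1)}$ with $N\ge\sqrt n\log n$, a linear map $X:\R^n\times\R^n\to\R^{2N\times4N}$, and a map $C:\sym^{4N}\to\R^n$ that selects $n$ distinct entries above the diagonal, such that:
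\begin{enumerate}
\item $\|X(a,b)\|_F^2=\|a\|^2+\|b\|^2$ and $C\big(X(a,b)^TX(a,b)\big)=a\circ b$.
\item If $\Gamma(X(a,b),Y)\succeq0$, then $2\,\|C(Y)-a\circ b\|\le\tr Y-\|a\|^2-\|b\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Behrend's construction~\cite{Beh} gives, in time polynomial in $N$, a set $\Lambda\subseteq[N]$ of size $N^{1-o(1)}$ in which $\lambda_1+\lambda_2=2\lambda$ forces $\lambda_1=\lambda_2=\lambda$. Take the least $N\ge\sqrt n\log n$ with $N|\Lambda|\ge n$. Label the $n$ coordinates by distinct pairs $e=(i,\lambda)\in[N]\times\Lambda$. Define $P\in\R^{2N\times N}$ and $Q\in\R^{2N\times3N}$ by
\[
 P_{i+\lambda,\,i}=a_e,\qquad Q_{i+\lambda,\,i+2\lambda}=b_e,
\]
with zeros elsewhere. Put $X=[\,P\ \ Q\,]$ and $C(Y)_e=Y_{i,\,N+i+2\lambda}$.

(1): The first identity is clear. A term of $(P^TQ)_{i,i+2\lambda}$ has the form $a_{(i,\lambda_1)}b_{(i_2,\lambda_2)}$ with $i+\lambda_1=i_2+\lambda_2$ and $i_2+2\lambda_2=i+2\lambda$. Then $\lambda_1+\lambda_2=2\lambda$, so the only term is $a_eb_e$.

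(2): The matrix $R=Y-X^TX$ is positive semidefinite, so $R_{pq}^2\le R_{pp}R_{qq}$. Summing over $p\le N<q$ gives $\|C(R)\|^2\le(\tr R/2)^2$. Now apply (1).
\end{proof}

In the next proof, one real number encodes a whole assignment through the signs of its orbit under $u\mapsto M(u^2-1)$. Weights ensure that an accurate first step of the orbit forces all later steps to be accurate.

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Given a formula with $c$ clauses, let $n=6c$ and take $W\subseteq\R^n$ from Lemma~\ref{lem:sat}. Put $H=2n$, $M=40n$, and $\omega=M^{-4}$. For $j\in[n]$ and $i=n+1-j$ let
\[
 \alpha_j=\omega^{-i(i+1)/2},\qquad\beta_j=\omega^{2i-1}\alpha_j .
\]
Then $\beta_n=1$, $\beta_j\le\omega\alpha_j$, and $\alpha_j\beta_j\ge1/\omega$. For $j<n$ we also have
\begin{equation}\label{eq:weights}
 \alpha_{j+1}^2=\omega\,\alpha_j\beta_j,\qquad \beta_j^2=\omega\,\alpha_{j+1}\beta_{j+1}.
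\end{equation}

\emph{The pencils.} The variables are $u\in\R^{n+2}$, $v\in\R^n$, $x\in W$, and a matrix $Y$. The following affine functions stand for $u_j^2$ and $v_j^2$:
\[
 s_j=1+\frac{u_{j+1}}M\quad(j\le n+1),\qquad
 q_j=1+\frac{u_{j+1}+u_{j+2}}M+\frac{v_{j+1}}{M^2}\quad(j<n).
\]
Set $q_n=H^2$. Let $a,b,g\in\R^{3n}$ have the $j$th triples
\[
 \alpha_j(u_j,u_j,u_j),\qquad\beta_j(u_j,u_{j+1},v_j),\qquad
 \alpha_j\beta_j\Big(s_j,\ v_j,\ u_{j+1}+\frac{s_{j+1}}M\Big),
\]
respectively, and let $\tau=\sum_{j=1}^n\big(3\alpha_j^2s_j+\beta_j^2(s_j+s_{j+1}+q_j)\big)$. Apply Lemma~\ref{lem:behrend} with $3n$ coordinates and prescribe the entries $C(Y)=g$. The inner pencil is
\[
 A=\Gamma(X(a,b),Y)\oplus(\tau-\tr Y)\oplus\Delta\big((u,v)/H\big)\oplus\Delta\big(10(u_j-x_j)_{j\le n}\big),
\]
and $\pi$ is the projection to $(u_1,u_2)$. The outer pencil is
\[
 B(u_1,u_2)=\begin{bmatrix}1&u_1\\u_1&s_1-\alpha_1^{-2}\end{bmatrix}.
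\]
The set $S_A$ is bounded, $k=c^{1/2+o(1)}$, and the data have polynomial bit length. As $k^{2-\eta}=o(c)$, it suffices to show that containment fails exactly when the formula is satisfiable.

\emph{From an assignment to a point.} Let $x\in W$ be a sign vector. Put $u_{n+2}=0$ and $u_{n+1}=1$. For $j=n,\dots,1$ put $u_j=x_j\sqrt{s_j}$ and $v_j=u_ju_{j+1}$. By induction $|u_j-x_j|\le2/M$, and all entries of $(u,v)$ have modulus at most $2$. So both $\Delta$-blocks are positive semidefinite by \eqref{eq:box}.

Moreover $s_j=u_j^2$ for $j\le n+1$, $q_j=v_j^2$ for $j<n$, and $q_n\ge v_n^2$. Hence $g=a\circ b$ and $\tau\ge\|a\|^2+\|b\|^2$. Thus $Y=X(a,b)^TX(a,b)$ completes a point of $S_A$. At this point $\det B=-\alpha_1^{-2}<0$.

\emph{From a point to an assignment.} Take a point of $S_A$ with $s_1-u_1^2<\alpha_1^{-2}$. All $|u_j|$ and $|v_j|$ are at most $H$, and $|s_j|\le2$. Put $\sigma=\tau-\|a\|^2-\|b\|^2$ and
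\[
 f_j=u_j^2-s_j,\qquad f'_j=u_ju_{j+1}-v_j,\qquad f''_j=u_jv_j-u_{j+1}-\frac{s_{j+1}}M .
\]
By Lemma~\ref{lem:behrend}, $\sigma\ge0$, and for $j\le n$ these three errors have modulus at most $\varepsilon_j=\sigma/(\alpha_j\beta_j)$. Expanding verifies the identities
\begin{align*}
 f_{j+1}&=M\,(f''_j-u_{j+1}f_j+u_jf'_j)&&(j\le n),\\
 v_j^2-q_j&=-(v_j+u_ju_{j+1})f'_j+u_{j+1}^2f_j+s_jf_{j+1}+f'_{j+1}/M^2&&(j<n).
\end{align*}
They give $|f_{j+1}|\le3M^2\varepsilon_j$ and $|v_j^2-q_j|\le9M^2\varepsilon_j+\varepsilon_{j+1}$. We insert these bounds into
\[
 \sigma=-\sum_{j=1}^n\Big(3\alpha_j^2f_j+\beta_j^2(f_j+f_{j+1})+\beta_j^2(v_j^2-q_j)\Big).
\]
Two terms are estimated directly: $-3\alpha_1^2f_1<3$ and $-\beta_n^2(v_n^2-q_n)\le H^2$. For the others, \eqref{eq:weights} and $\beta_j\le\omega\alpha_j$ yield
\begin{align*}
 3\alpha_{j+1}^2|f_{j+1}|&\le9M^2\omega\sigma&&(j<n),\\
 \beta_j^2|f_j+f_{j+1}|&\le4M^2\omega\sigma&&(j\le n),\\
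 \beta_j^2|v_j^2-q_j|&\le10M^2\omega\sigma&&(j<n).
\end{align*}
Therefore $\sigma\le3+H^2+23nM^2\omega\sigma\le3+H^2+\sigma/2$, and so $\sigma\le M^2$.

It follows that $\varepsilon_j\le\omega\sigma\le1/20$ and $|u_j^2-1|\le H/M+\varepsilon_j\le1/10$ for $j\le n$. The last block of $A$ gives $|u_j-x_j|\le1/10$. Thus $\big||x_j|-1\big|\le1/5$ and $|x_j^2-1|<1/2$ for all $j$. By Lemma~\ref{lem:sat} the formula is satisfiable.
\end{proof}

\section{Approximate Containment and Sum of Squares Certificates}\label{sec:gap}

The instances constructed so far have exponentially small margins. We now ask for much less accuracy, and the projection of the outer set becomes decisive.

\subsection{Containment up to a Factor $1+1/k$}

Write $K=\pi(S_A)$ and $L=\pi(S_B)$. An instance of the \emph{gap problem} consists of rational pencils with $A(0,0)\succ0$, $B(0,0)\succ0$, and $K=-K$, together with a bound, in binary, on the norms of the points of $S_A$ and $S_B$. The task is to distinguish $K\subseteq L$ from $K\not\subseteq(1+1/k)L$.

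\begin{thm}\label{thm:gap}
\ 
\begin{enumerate}
\item If $A$ or $B$ is diagonal, the gap problem can be solved in time $O^*(2^k)$. If $B$ has no projection variables, it can be solved in time $O^*(k^{O(k)})$.
\item Under ETH, the general gap problem cannot be solved in time $O^*(2^{k^{2-\eta}})$ for any $\eta>0$, even if $L$ is an ellipsoid given as in \eqref{eq:ellipsoid}.
\end{enumerate}
\end{thm}

Part (1) is routine and is included for the comparison. Together the two parts show that the restriction to unprojected outer sets in \cite[Section 5]{Kel} is a real one. Under ETH, no polynomial-time reduction of the gap problem to that case can keep the size below $k^{2-\eta}$. We do not know whether part (2) holds with a constant factor in place of $1+1/k$.

The lower bound rests on the following lemma.

\begin{lemma}\label{lem:gap}
Fix $\gamma>0$. From a formula with $c$ clauses, $c$ sufficiently large, one can compute in polynomial time an instance of the gap problem with $k=c^{1/2+o(1)}$ and $L$ an ellipsoid, such that:
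\begin{enumerate}
\item If the formula is satisfiable, then $K\not\subseteq(1+1/k)L$.
\item If it is $\gamma$-unsatisfiable, then $(1+1/k)K\subseteq L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n=6c$. Take $W$ from Lemma~\ref{lem:sat} and $N,X,C$ from Lemma~\ref{lem:behrend}. Put $k=6N+1$ and $r=n/(1+2/k)^2$. For $x\in W$ and $Y,Y'\in\sym^{4N}$ with $C(Y)=\one$, let
\begin{equation}\label{eq:gap}
\begin{aligned}
 A(x,Y)&=\Gamma(X(x,x),Y)\oplus(2n-\tr Y),\\
 B(x,Y')&=\Gamma(X(x,x),Y')\oplus(2r-\tr Y').
\end{aligned}
\end{equation}
Then $K=-K$ and $L=\{x\in W\mid\|x\|^2\le r\}$. All entries of feasible $x,Y,Y'$ have modulus at most $2n$. For large $n$ both pencils are positive definite at $x=0$, $Y=I+\one\one^T$, $Y'=I$. We take these points as the origins.

(1): A sign vector $x\in W$ lies in $K$, with $Y=X(x,x)^TX(x,x)$. Its norm is $(1+2/k)\sqrt r$.

(2): For $x\in K$, Lemmas~\ref{lem:behrend} and~\ref{lem:sat} give
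\[
 n-\|x\|^2\ \ge\ \|\one-x\circ x\|\ \ge\ \tfrac12\sqrt{\gamma n/6}.
\]
On the other hand, $r/(1+1/k)^2\ge n-6n/k$, and $n/k\le\sqrt n/\log n$. For large $n$ it follows that $(1+1/k)^2\|x\|^2\le r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
(1): Given a strictly feasible rational point and a norm bound, the ellipsoid method maximizes a linear function over a spectrahedron up to an error $1/(10k)$ in polynomial time~\cite{GLS}. We count the programs of this kind that are needed.

If $A$ is diagonal, list the at most $2^k$ vertices $(x,y)$ of $S_A$ by their sets of active constraints. For each, approximate $\max\{t\in[-1,1]\mid tx\in L\}$. All values are $1$ if $K\subseteq L$. Some value is below $k/(k+1)$ if $K\not\subseteq(1+1/k)L$.

For the other cases write $B(x,0)=B_0-\widetilde B(x)$ and $\nu=\inf\{t>0\mid K\subseteq tL\}$. If $B$ is diagonal, Farkas' lemma shows that $\nu$ is the maximum of $\langle\widetilde B(x),Z\rangle$ over $x\in K$ and all diagonal $Z\succeq0$ with $\langle B_0,Z\rangle=1$ that are orthogonal to every $B'_j$. These $Z$ form a polytope with at most $2^k$ vertices, and we solve one program for each.

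Finally, suppose there are no variables $y'$. After a rational congruence, $I\preceq B_0\preceq4I$. As $K=-K$, the number $\nu$ is the maximum of $|z^T\widetilde B(x)z|$ over $x\in K$ and the unit sphere of the norm $(z^TB_0z)^{1/2}$. The nonzero integer vectors with entries of modulus at most $16k^{3/2}+1$ give, after normalization, a $1/(8k)$-net of this sphere. There are $k^{O(k)}$ of them. For each we maximize $z^T\widetilde B(x)z/z^TB_0z$ over $K$. The best value lies between $(1-1/(4k))\nu$ and $\nu$. So it is at most $1$ if $\nu\le1$, and it exceeds $1+1/(2k)$ if $\nu>1+1/k$.

(2): By Dinur's PCP theorem~\cite{Din}, there are $\gamma>0$ and a polynomial-time map from formulas with $c$ clauses to formulas with $c(\log c)^{O(1)}$ clauses that preserves satisfiability and makes unsatisfiable formulas $\gamma$-unsatisfiable. Compose it with Lemma~\ref{lem:gap}. Then $k=c^{1/2+o(1)}$, so $k^{2-\eta}=o(c)$.
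\end{proof}

\subsection{A Lower Bound for the Hierarchies}

For a pencil $A$ of size $k$, let $\qm^l_t(A)$ be the truncated quadratic module of Hol and Scherer~\cite{HS}. It consists of the $l\times l$ matrix polynomials
\[
 S_0+\big(\langle S_{ij},A\rangle\big)_{i,j=1}^l ,
\]
where $S_0$ and the $kl\times kl$ block matrix $(S_{ij})$ are sum of squares matrices of degree at most $2t$ in all variables. Kellner's module $\qm^l_t(\pi A)$, which omits the projection variables \cite[Section 5.2]{Kel}, is a subset of it.

For an ellipsoid $L=\{x\in W\mid\|x\|^2\le r\}$, containment can be certified at step $t$ in two ways. The first treats $L$ as a spectrahedron and asks for
\begin{equation}\label{eq:cert1}
 \begin{bmatrix}I&x\\x^T&r\end{bmatrix}\in\qm^l_t(A).
\end{equation}
The second uses the small lift $B$ and the bilinear formulation, normalized as in \cite[Corollary 4.5]{Kel}. With a symmetric matrix $Z$ of new variables, it asks for
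\begin{equation}\label{eq:cert2}
 \langle B(x,0),Z\rangle-p_0(\tr Z-1)-\sum_jp_j\langle B'_j,Z\rangle\in\qm^1_t(A\oplus Z),
\end{equation}
where $p_0$ and the $p_j$ are polynomials of degree at most $2t$.

\begin{thm}\label{thm:sos}
For infinitely many $k$ there are pencils \eqref{eq:gap} of size $k$ with $(1+1/k)K\subseteq L$ for which each of \eqref{eq:cert1} and \eqref{eq:cert2} requires $t\ge k^{2-o(1)}$.
\end{thm}

We transfer the degree bound of Grigoriev and Schoenebeck for random formulas.

\begin{prop}[\cite{Gri,Sch}]\label{prop:gs}
There is $\kappa>0$ such that, for infinitely many $c$, some $\frac1{10}$-unsatisfiable formula with $c$ clauses has the following property. There is a linear functional $\E$ on the polynomials in $(\xi_i)_{i\ge1}$ of degree at most $\kappa c$ that has $\E1=1$, is nonnegative on squares, and vanishes on the multiples of each $\xi_i^2-1$ and of $\ell_1\ell_2\ell_3-1$ for each clause.
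\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:sos}]
Apply Lemma~\ref{lem:gap} to these formulas. In \eqref{eq:block} put $\xi_0=1$ and $\zeta=\zeta'=(\ell_1+\ell_2+\ell_3-1)/2$. This defines an affine map $\xi\mapsto x\in W$. We have
\begin{align*}
 4(\zeta^2-1)&=\textstyle\sum_i(\ell_i^2-1)+2\sum_{\mathrm{cyclic}}(\ell_1\ell_2-\ell_3),\\
 \ell_1\ell_2-\ell_3&=\ell_3(\ell_1\ell_2\ell_3-1)-\ell_1\ell_2(\ell_3^2-1).
\end{align*}
So $\E$ induces a functional on the polynomials on $W$ of degree at most $\kappa c-2$. It is nonnegative on squares and vanishes on the multiples of every $x_e^2-1$. In particular,
\begin{equation}\label{eq:negative}
 \E\big(r-\|x\|^2\big)=r-n<0 .
\end{equation}

Write $X=X(x,x)$. Substitute for $Y$ the matrix $X^TX$, with the selected entries $x_e^2$ and their mirror images replaced by $1$. Then $A$ becomes
\[
 [\,I\ \ X\,]^T[\,I\ \ X\,]\oplus0
\]
plus a matrix whose entries are linear combinations of the $x_e^2-1$. With $\mu=2n+4N+1$, substitute also
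\[
 Z=\frac1\mu\left(\begin{bmatrix}-X\\I\end{bmatrix}\begin{bmatrix}-X\\I\end{bmatrix}^T\oplus1\right).
\]
Then $\langle B(x,Y'),Z\rangle=2(r-\|x\|^2)/\mu$ for every $Y'$. Hence all $\langle B'_j,Z\rangle$ vanish. Moreover, $\tr Z-1=\frac2\mu\sum_e(x_e^2-1)$.

Suppose that $4t+6\le\kappa c-2$. Both substitutions are quadratic in $x$, and the inner product of two sum of squares matrices is a sum of squares. After substitution, $\E$ is therefore nonnegative on $\qm^1_{t+1}(A\oplus Z)$.

Applying $\E$ to \eqref{eq:cert2} now contradicts \eqref{eq:negative}. If \eqref{eq:cert1} holds, multiply it on both sides by the vector $(-x,1)$. This gives $r-\|x\|^2\in\qm^1_{t+1}(A)$, which again contradicts \eqref{eq:negative}. Hence either certificate has $t>\kappa c/4-2=k^{2-o(1)}$.
\end{proof}

\end{document}
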